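# Which Fully Nonlinear PDEs Admit Unbiased and Second-Order-Free Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample splitting removes the discretization bias of BSDE losses without evaluating a Hessian. We determine how far this is possible for the $d$-dimensional equations $\partial_tu+\operatorname{Tr}f(\sigma^T\nabla^2u\,\sigma)=\phi$, where $f$ is increasing and bi-Lipschitz on a compact interval. We consider pointwise losses with a fixed budget of adaptive value and gradient evaluations of a black-box trial function. We call such a loss unbiased if its small-step mean is zero at zero residual and positive at small nonzero residuals. Up to absolute constants, the least budget is $\min\{d,\operatorname{ord}f\}$. Here $\operatorname{ord}f$ is the least degree of a rational function equal to $f$ or to $e^{\gamma f}$ for some complex $\gamma\ne0$, and is infinite if there is none. Thus two evaluations suffice for the Monge–Ampère and special Lagrangian equations, whereas the Black–Scholes–Barenblatt equation with uncertain covariance needs $\Omega(d)$. We also show that, for non-polynomial $f$, every unbiased loss with a dimension-independent budget is exponentially ill-conditioned in the worst case.

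## 1. Introduction

Solvers based on backward stochastic differential equations (BSDEs) are attractive in high dimension because they need only values and gradients of the network. Park and Tu (2025) showed that the one-step Euler–Maruyama loss is biased, and removed the bias with a scheme that uses second derivatives. Seo, Lee and Lee (2026) removed it without them, by multiplying two independent one-step errors. Their Un-EM-BSDE loss needs only two extra network evaluations per point, in any dimension.

That construction treats equations that are linear in the Hessian. Volatility control and optimal transport lead to equations that are not, and there the Hessian is a greater burden. We ask which of these equations admit any unbiased second-order-free loss, and at what cost.

The question is not settled by asking whether the residual has an unbiased estimator. A loss may reweight or transform the residual in any way that keeps its zero set. It may also choose each evaluation point after seeing the previous gradients. An impossibility theorem must exclude all such designs.

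We answer the question for operators that are sums of a function $f$ over the eigenvalues of the Hessian. A *shot* is one extra evaluation of the network and its first derivatives. Table 1 summarizes the results.

**Table 1.** Cost of an unbiased pointwise loss with a fixed budget (Definition 3.1). $R$ is the residual.

| Nonlinearity $f$ | Examples | Shots | Mean loss |
|---|---|---|---|
| Polynomial of degree $k$ | Semilinear equations | $\Theta(\min\{k,d\})$ | $R^2$, with variance polynomial in $d$ |
| Non-polynomial, order $k<\infty$ | Monge–Ampère, special Lagrangian | $\Theta(\min\{k,d\})$ | Exponentially ill-conditioned for any budget independent of $d$ |
| Infinite order | Black–Scholes–Barenblatt | $\Theta(d)$ | $R^2$, using the full Hessian |

- We construct an unbiased loss with $2\operatorname{ord}f$ shots whenever the order is finite (Proposition 4.1).
- We prove that these are the only exceptions: the least budget is $\Theta(\min\{d,\operatorname{ord}f\})$ for every admissible $f$ and every $d$ (Theorem 4.2). For a fixed $f$, there is no regime between a bounded cost and the cost of the whole Hessian.
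- We prove that a bounded budget and subexponential worst-case conditioning are compatible only for polynomial $f$ (Theorem 4.3).

## 2. Related Work

**Debiased residual losses.** Hu et al. (2023) debias randomized-smoothing PINNs by using an independent sample in each factor of a polynomial nonlinearity. They note that this does not handle a term such as $\sin u$. Seo et al. (2026) apply sample splitting to one-step BSDE losses and propose it as a general debiasing wrapper. Our losses use the same product form. Existing solvers for fully nonlinear equations often train a separate Hessian network (Beck et al., 2019; Jia et al., 2026), which lies outside our model.

**Multi-observation losses.** The closest conceptual precedent is Casalaina-Martin et al. (2017). They ask which properties of a distribution can be elicited from $m$ independent observations, and obtain lower bounds from the algebraic geometry of level sets. Here the unknown is a matrix and the observations are adaptive.

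**Matrix–vector queries.** Lower bounds for estimating $\operatorname{Tr}f(H)$ to a given accuracy are due to Wimmer et al. (2014), Chewi et al. (2023) and Dereziński et al. (2026), among others. They use ensembles that are approximately indistinguishable. This does not exclude a loss with a small but correct signal, so we need exact identities. Childs et al. (2021) exploit the low rank of a query in Fourier space over finite fields, and we use a real analogue. The spherical formula for the determinant is classical. It appears as an estimator in Sohl-Dickstein (2020) and as a Monge–Ampère discretization in Brusca and Hamfeldt (2022).

## 3. Preliminary

### 3.1 Problem setup

We study
$$
\partial_tu+\operatorname{Tr}f(H_u)=\phi(t,x,u,\nabla u),\qquad H_u:=\sigma^T(\nabla^2u)\sigma, \tag{1}
$$
where $x\in\mathbb R^d$, the matrix $\sigma=\sigma(t,x)$ is invertible, and any drift is absorbed into $\phi$. Throughout, $f$ is increasing and bi-Lipschitz on a nondegenerate compact interval $\mathcal I$. This is uniform parabolicity. The setting of Seo et al. is $f(\lambda)=\lambda/2$.

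The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. The **order** $\operatorname{ord}f$ is the least $k$ such that $f$, or $e^{\gamma f}$ for some $\gamma\in\mathbb C\setminus\{0\}$, agrees on $\mathcal I$ with a rational function of degree $k$. If there is no such $k$, the order is infinite.

### 3.2 Second-order-free losses and their bias

Fix a point $(t,x)$. A *trial function* is a $C^3$ function $u$ with bounded third derivatives such that $H_u(t,x)$ has spectrum in $\mathcal I$. At $(t,x)$, put
$$
s_u:=\partial_tu-\phi(t,x,u,\nabla u),\qquad R_u:=s_u+\operatorname{Tr}f(H_u).
$$
Every pair $(s,H)$ with $H$ symmetric and $\operatorname{spec}H\subset\mathcal I$ is realized by the quadratic
$$
u_{s,H}(t',x+\sigma v):=\big(s+\phi(t,x,0,0)\big)(t'-t)+\tfrac12v^THv. \tag{2}
$$

**Definition 3.1.** An *$M$-shot loss* is a family $(\hat\ell_{\Delta t})_{0<\Delta t\le1}$ of randomized Borel algorithms. Each observes $(u,\partial_tu,\nabla u)$ at $(t,x)$ and at no more than $M$ other adaptively chosen points, and returns a real number. It may depend arbitrarily on the equation and on $d$. We require that
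$$
\Phi(u):=\lim_{\Delta t\to0}\mathbb E\,\hat\ell_{\Delta t}(u)
$$
exist for every trial function. On the quadratics (2), for each $s$, we require that this convergence be uniform in $H$ and that $\sup_H\mathbb E|\hat\ell_{\Delta t}(u_{s,H})|<\infty$ for each $\Delta t$.

The loss is **unbiased** if, for some $\eta>0$,
$$
\Phi(u)=0\ \text{ when }R_u=0,\qquad \Phi(u)>0\ \text{ when }0<|R_u|<\eta. \tag{3}
$$
It is *globally unbiased* if (3) holds with $\eta=\infty$.

We write $\Phi(s,H):=\Phi(u_{s,H})$, and let $M_d(f)$ be the least budget of an unbiased loss. Clearly $M_d(f)\ge1$.

Un-EM-BSDE is an $(M_1+M_2)$-shot loss with $\Phi=R^2$. Condition (3) asks for much less, which strengthens the lower bounds. Their proofs use only quadratics, and use positivity only for $0<R<\eta$. They therefore also apply to one-step errors whose mean has the sign of the residual.

## 4. Main Results

### 4.1 Unbiased losses for finite order

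For independent uniform unit vectors $\theta_i$, let $Q_i$ be the projection onto $\mathcal I$ of
$$
\frac2{\Delta t}\Big[u(t,x+\sqrt{\Delta t}\,\sigma\theta_i)-u(t,x)-\sqrt{\Delta t}\,\nabla u(t,x)^T\sigma\theta_i\Big]. \tag{4}
$$
Each $Q_i$ costs one shot and equals $\theta_i^TH_u\theta_i+O(\Delta t^{1/2})$.

**Proposition 4.1 (Construction).** *Let $k=\operatorname{ord}f<\infty$. For every $d$ there is an explicit kernel $K$ such that the $2k$-shot loss*
$$
\hat\ell_{\Delta t}=\operatorname{Re}\Big[K(s_u;Q_1,\dots,Q_k)\,\overline{K(s_u;Q_{k+1},\dots,Q_{2k})}\Big]
$$
*satisfies*
$$
\mathbb E\hat\ell_{\Delta t}=W(H_u)\,|\chi(R_u)|^2+O(\Delta t^{1/2}),\qquad W>0.
$$
*Here $\chi(R)=R$ if $f$ is rational of degree $k$, and $\chi(R)=e^{\gamma R/2}-1$ if $e^{\gamma f}$ is. The remainder constant may depend on $u$, the equation and $d$. The loss is unbiased. It is globally unbiased in the rational case and when $\operatorname{Re}\gamma\ne0$.*

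*If $f$ is a polynomial, then $W=1$ and $|\hat\ell_{\Delta t}|\le C_f(|s_u|+d^k)^2$.*

The proof is in Appendix A.

### 4.2 The classification

**Theorem 4.2 (Shot complexity).** *For every increasing bi-Lipschitz $f:\mathcal I\to\mathbb R$ and every $d\ge1$,*
$$
\min\Big\{\frac{\operatorname{ord}f}{8},\ \frac d{40000}\Big\}\ \le\ M_d(f)\ \le\ \min\{2\operatorname{ord}f,\ d\}.
$$
*In particular, $M_d(f)$ is bounded in $d$ if $\operatorname{ord}f<\infty$, and is $\Theta(d)$ otherwise.*

The constants are not optimized. The lower bound has three steps.

1. Take a randomly rotated matrix with repeated eigenvalues and delete a few pairs of them. The mean output of any $M$-shot algorithm is a polynomial of degree at most $2M$ in each deleted value (Appendix B).
2. Choose the eigenvalues so that their images under $f$ form an arithmetic progression. An unbiased loss gives such a polynomial that vanishes on one level of the progression and not on the next. This forces a rational function of degree $O(M)$ to take arithmetic or geometric values at the eigenvalues (Appendix D.1).
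3. These rational functions glue together as the progression is refined (Appendix D.3).

The two cases in the definition of order arise in step 2. They correspond to a double root and to two distinct roots of an auxiliary polynomial.

### 4.3 Conditioning

The weight $W$ in Proposition 4.1 can vary exponentially with $d$. For non-polynomial $f$, some such variation is unavoidable.

**Theorem 4.3 (Conditioning).** *Fix $M\ge1$ and suppose that $f$ is not a polynomial of degree at most $2M$. For every sufficiently small $\delta>0$ there are $c>0$ and $d_0$, depending only on $f,M,\delta$, with the following property. If $d\ge d_0$ and an $M$-shot loss has $\Phi=0$ at zero residual, then some $(s,H)$ satisfies*
$$
s+\operatorname{Tr}f(H)=\delta,\qquad \Phi(s,H)\le e^{-cd}\sup_{H'}|\Phi(s,H')|.
$$

A second moment dominates a squared mean. Hence the worst-case root mean square of the loss exceeds its signal at residual $\delta$ by a factor of at least $e^{cd}$ as $\Delta t\to0$. The comparison ranges over all Hessians with spectrum in $\mathcal I$, so it does not exclude good behavior near one fixed Hessian. The proof is in Appendix E.

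## 5. Examples

**Monge–Ampère.** For $f=\log$ on $\mathcal I\subset(0,\infty)$, the order is one. In the small-step limit, a single shot gives
$$
\mathbb E\big[e^{s/2}-Q^{-d/2}\big]=(\det H)^{-1/2}(e^{R/2}-1).
$$
The product of two independent copies is a globally unbiased loss.

**Special Lagrangian.** For $f=\arctan$ we have $e^{2if}=(1+i\lambda)/(1-i\lambda)$, so the order is again one. Here
$$
\mathbb E\Big[(1+Q^2)^{-d/4}\sin\frac{s+d\arctan Q}2\Big]=\det(I_d+H^2)^{-1/4}\sin\frac R2.
$$
The product of two copies is unbiased with $\eta=2\pi$.

**Smooth hard cases.** Finite order forces $f'$ to be rational. So $e^\lambda$, and $\lambda^p$ for non-integer $p>0$ on $\mathcal I\subset(0,\infty)$, need $\Theta(d)$ shots. So does $\lambda+\log\lambda$, although each summand needs at most two.

**Black–Scholes–Barenblatt.** Let the covariance be uncertain, with $0<a_-<a_+$. The operator is
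$$
\sup_{a_-I_d\preceq A\preceq a_+I_d}\operatorname{Tr}(AH)=\operatorname{Tr}f(H),\qquad f(\lambda)=\max\{a_-\lambda,a_+\lambda\}. \tag{5}
$$
The benchmark of this name in Seo et al. is the linear equation obtained on the convex branch. Once the curvature can change sign, the order is infinite. An elementary argument (Appendix C) gives a better constant in this case.

**Proposition 5.1.** *For (5), if $0$ is interior to $\mathcal I$, then $M_d(f)\ge d/32-O(\log d)$.*

## 6. Conclusion

For equation (1), a bounded number of shots gives an unbiased loss exactly when $f$ or some $e^{\gamma f}$ is rational. It can be well conditioned in the worst case only when $f$ is a polynomial. Otherwise an unbiased loss needs as many gradients as the full Hessian, up to a constant factor.

These statements concern pointwise, black-box losses with a fixed budget and zero limiting bias. They do not exclude a small bias from polynomial approximation, or a random budget with small mean (Han et al., 2018). Nor do they cover auxiliary Hessian networks, or objectives that are correct only after integration over space. For equations such as (5), they show that a solver must leave this model to use $o(d)$ evaluations per point. We make no claim about optimization dynamics.

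## Appendix A. Proof of Proposition 4.1

First take $Q_i=\theta_i^TH\theta_i$ exactly. Call a function of $(s,H)$ *$k$-estimable* if it equals $\mathbb EK(s;Q_1,\dots,Q_k)$ for a complex kernel that is smooth on $\mathcal I^k$. Sums of $k$-estimable functions are $k$-estimable. By independence, a $k$-estimable function times an $l$-estimable function is $(k+l)$-estimable.

**Powers.** For a standard Gaussian vector $\xi$, the $j$th cumulant of $\xi^TH\xi$ is $2^{j-1}(j-1)!\operatorname{Tr}H^j$. Its $i$th moment is $d(d+2)\cdots(d+2i-2)\,\mathbb EQ^i$. The $j$th cumulant is a combination of products of at most $j$ moments, of total order $j$. Hence $\operatorname{Tr}H^j$ is $j$-estimable with a kernel of size $O(d^j)$.

**Determinants.** For $z\in\mathbb C\setminus\mathcal I$, let $L_z$ be a continuous branch of $\lambda\mapsto\log(z-\lambda)$ on $\mathcal I$. Then
$$
\psi_z(H):=e^{-\frac12\operatorname{Tr}L_z(H)}=\mathbb E\,e^{-\frac d2L_z(Q)}. \tag{6}
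$$
For real $z>\max\mathcal I$, this is the Gaussian integral for $\det(z-H)^{-1/2}$ in polar coordinates. The general case follows by analytic continuation, since a change of branch multiplies both sides by the same sign. Thus $\psi_z$ and all its $z$-derivatives are 1-estimable, and $\psi_z\neq0$.

The function $\psi_z^j\,\partial_z^j\log\psi_z$ is a sum of products of $j$ such derivatives. It is also a nonzero constant times $\psi_z^j\operatorname{Tr}(z-H)^{-j}$, which is therefore $j$-estimable.

**Rational $f$.** Write
$$
f(\lambda)=P(\lambda)+\sum_z\sum_{j\le m_z}b_{z,j}(z-\lambda)^{-j},\qquad k=\deg P+\sum_zm_z,
$$
where $\deg P=0$ for constant $P$. By the above, $\mathcal E:=R\prod_z\psi_z^{m_z}$ is $k$-estimable. For polynomial $f$ we have $\mathcal E=R$, with a kernel bounded by $C_f(|s|+d^k)$.

**Rational $e^{\gamma f}$.** Let $z_i$ and $z_j'$ be its finite zeros and poles. There are at most $k$ of each, and none lies in $\mathcal I$. By continuity, $\gamma f=c_0+\sum_iL_{z_i}-\sum_jL_{z_j'}$ for a constant $c_0$. Hence
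$$
\mathcal E:=e^{(\gamma s+c_0d)/2}\prod_j\psi_{z'_j}-\prod_i\psi_{z_i}=(e^{\gamma R/2}-1)\prod_i\psi_{z_i}
$$
is $k$-estimable.

In both cases let $K$ be the kernel of $\mathcal E$. The product loss has mean $|\mathcal E|^2$. Using (4) changes this by $O(\Delta t^{1/2})$, because $K$ is Lipschitz on $\mathcal I^k$, and changes nothing on quadratics. Finally, $e^{\gamma R/2}\ne1$ for $0<|R|<4\pi/|\gamma|$, and for all $R\ne0$ if $\operatorname{Re}\gamma\ne0$. ∎

## Appendix B. An exact identity for adaptive losses

Fix an $M$-shot loss and a value of $s$, and put $r=2M$. Let $\bar\Phi(D)$ be the average of $\Phi(s,UDU^T)$ over Haar-distributed $U\in O(d)$.

**Lemma B.1.** *Let $\lambda_0,\dots,\lambda_{r+1}\in\mathcal I$ be distinct. Let $D_i=B\oplus\bigoplus_{j\ne i}\lambda_jI_2$ be $d\times d$, where $B$ is symmetric with spectrum in $\mathcal I$. Then*
$$
\sum_ic_i\bar\Phi(D_i)=0,\qquad c_i:=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}.
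$$

*Proof.* Let $\nu$ be the signed measure $\sum_ic_i\operatorname{Law}(UD_iU^T)$. The $c_i$ are divided-difference weights, so they annihilate polynomials of degree at most $r$.

*Step 1: fixed queries.* Let $X$ be a $d\times r$ standard Gaussian matrix, and let $A\succ0$ have eigenvalues $a_1,\dots,a_r$. For small $\zeta$,
$$
\mathbb E\,e^{\frac\zeta2\operatorname{Tr}(AX^TD_iX)}=\prod_{l=1}^r\det(I_d-\zeta a_lD_i)^{-1/2}=C(\zeta)\prod_{l=1}^r(1-\zeta a_l\lambda_i),
$$
where $C(\zeta)$ does not depend on $i$. The weights $c_i$ annihilate this expression.

Put $\pi_n(\Theta)=\int(\operatorname{Tr}\Theta H)^n\,d\nu(H)$ for symmetric $\Theta$, and $P(Y)=\pi_n(YY^T)$ for $Y\in\mathbb R^{d\times r}$. Comparing powers of $\zeta$ gives $\mathbb EP(XA^{1/2})=0$. That is,
$$
\int P(Y)\,e^{-\frac12\operatorname{Tr}(A^{-1}Y^TY)}\,dY=0\qquad\text{for all }A\succ0.
$$
Differentiating in $A^{-1}$ shows that $P$ is orthogonal, under the Gaussian measure, to every polynomial in the entries of $Y^TY$. But $P$ is itself such a polynomial, because $\pi_n$ is orthogonally invariant and hence a polynomial in the traces of powers of $\Theta$. So $P=0$.

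Thus $\pi_n$ vanishes on positive semidefinite matrices of rank at most $r$. Being polynomial in the eigenvalues, it vanishes on all symmetric matrices of rank at most $r$. Since $\nu$ has compact support, its Fourier transform vanishes there too.

For $V,Y\in\mathbb R^{d\times M}$ we have $\operatorname{Tr}(Y^THV)=\operatorname{Tr}(\Theta H)$, where $\Theta=(VY^T+YV^T)/2$ has rank at most $r$. Therefore the image of $\nu$ under $H\mapsto HV$ is zero for every $V$.

*Step 2: adaptive queries.* On (2), a shot at $(t',x+\sigma v)$ returns a function of $s,t',v$ and $Hv$. Fix $\Delta t$ and the random seed, and pad the algorithm to $M$ shots. Its output is then a Borel function of the transcript $(o_1,\dots,o_M)$, where $o_j=Hv_j$ and $v_j=g_j(o_1,\dots,o_{j-1})$ for Borel maps $g_j$. We claim that the image of $\nu$ under the transcript map is zero.

Suppose first that the $g_j$ take countably many values. The event that the queries are the columns of a given $V$ is determined by $HV$, and on this event the transcript is $HV$. Summing Step 1 over $V$ proves the claim.

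If the $g_j$ are continuous, round their values to $\varepsilon\mathbb Z^d$. The resulting transcripts converge pointwise as $\varepsilon\to0$. Testing against bounded continuous functions proves the claim.

In general, use the theorems of Lusin and Tietze to choose continuous maps that agree with $g_j$ outside sets of measure $\varepsilon$, for the image of $|\nu|$ under $(o_1,\dots,o_{j-1})$. The two transcripts then agree outside a set of $|\nu|$-measure $M\varepsilon$. Let $\varepsilon\to0$.

By Fubini's theorem, $\int\mathbb E\hat\ell_{\Delta t}(u_{s,H})\,d\nu(H)=0$. Uniform convergence as $\Delta t\to0$ completes the proof. ∎

**Deletion patterns.** Let $\mathcal N\ni0$ be a finite set of consecutive integers. Choose nodes $\lambda_n\in\mathcal I$ with
$$
f(\lambda_n)=f(\lambda_0)+n\delta\qquad(n\in\mathcal N),
$$
where $\delta>0$ is the *step*. Fix integers $m$ and $\mu$ with $d\ge2(\mu|\mathcal N|-m)$.

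A *pattern* is a vector $\alpha\in\mathbb Z_{\ge0}^{\mathcal N}$ with sum $|\alpha|=m$. Its *weight* is $\operatorname{wt}\alpha=\sum_nn\alpha_n$. It is *feasible* if every $\alpha_n\le\mu$. For feasible $\alpha$, let $D_\alpha$ be diagonal with $2(\mu-\alpha_n)$ copies of each $\lambda_n$, padded to size $d$ by further copies of $\lambda_0$. Put $T(\alpha)=\bar\Phi(D_\alpha)$, and write $\mathbf 1_n$ for the $n$th unit vector. We use two facts.

- **(P1)** For any prescribed integer $w_0$, we can choose $s$ so that the residual of $D_\alpha$ is $2\delta(w_0-\operatorname{wt}\alpha)$. If the loss is unbiased and $2\delta<\eta$, then $T=0$ at weight $w_0$ and $T>0$ at weight $w_0-1$.
- **(P2)** Let $|\beta|=m-1$ and $0\le\beta_n\le\mu$ for all $n$. On $\{n:\beta_n<\mu\}$, the function $n\mapsto T(\beta+\mathbf 1_n)$ agrees with a polynomial in $\lambda_n$ of degree at most $2M$.

Fact (P1) is immediate. For (P2), Lemma B.1 says that every divided difference on $2M+2$ of these nodes vanishes.

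## Appendix C. Proof of Proposition 5.1

Suppose an unbiased $M$-shot loss exists. Let $l\ge1$ be least with $\binom{2l}l\ge2M+2l$, and put $\rho=2M+2l-1$. We show that $d<16\rho+2$. Since $l=O(\log(M+1))$ and $M_d(f)\le d$ (Appendix D.3), this proves the proposition.

Assume $d\ge16\rho+2$. Use the nodes $\lambda_n=f^{-1}(n\delta)$ for $|n|\le4\rho+1$, with $\delta$ small. Take $\mu=1$, $m=2l$ and $w_0=0$.

View $T$ as a symmetric function of $2l$ distinct nodes. Multiply it by their Vandermonde product, and extend by zero to tuples with a repeated node. By (P2), the result is a polynomial of degree at most $\rho$ in each node separately. By interpolation, it is the restriction of an antisymmetric polynomial $P(\xi_1,\dots,\xi_{2l})$ of degree at most $\rho$ in each variable.

Take $\tau_0=\tau_{2l}=0$ and $\tau_1,\dots,\tau_{2l-1}\in\{0,\dots,2\rho\}$. Set
$$
n_i=\pm(2\rho+1)+\tau_i-\tau_{i-1},
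$$
with the plus sign for $i\le l$ and the minus sign otherwise. These indices sum to zero and have fixed signs. So $P(\lambda_{n_1},\dots,\lambda_{n_{2l}})$ is a polynomial of degree at most $2\rho$ in each $\tau_i$, and by (P1) it vanishes on the whole grid of $\tau$'s. Hence $P$ vanishes on the hyperplane
$$
a_+(\xi_1+\dots+\xi_l)+a_-(\xi_{l+1}+\dots+\xi_{2l})=0.
$$

By antisymmetry, $P$ vanishes on all $\binom{2l}l$ permuted hyperplanes. These are distinct, and each equation involves $\xi_1$. Since $\binom{2l}l>\rho$, it follows that $P=0$. This contradicts $T>0$ at a feasible pattern of weight $-1$. ∎

## Appendix D. Proof of Theorem 4.2

Let $\rho\ge1$ and $N=11\rho$, and let $\lambda_{-N},\dots,\lambda_N$ be distinct reals. Call these nodes *resonant* if there are complex polynomials $p\ne0$ and $q$, of degree at most $\rho$, such that either
$$
q(\lambda_n)=n\,p(\lambda_n)\ \text{ for all }n,\qquad\text{or}\qquad q(\lambda_n)=\kappa^np(\lambda_n)\ \text{ for all }n, \tag{7}
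$$
with $\kappa\in\mathbb C\setminus\{0,1\}$.

### D.1 Separating two weights forces resonance

Let $S=\mathbb C[y_{-N},\dots,y_N]$, where $y_n$ has degree $1$ and weight $n$. For $-N\le k\le N-\rho-1$, put
$$
G_k=\sum_{i=0}^{\rho+1}c_{k,i}\,y_{k+i},\qquad c_{k,i}=\prod_{0\le j\le\rho+1,\ j\ne i}(\lambda_{k+i}-\lambda_{k+j})^{-1}\ne0. \tag{8}
$$
A vector $y$ satisfies all the equations $G_k=0$ exactly when $y_n=p(\lambda_n)$ for a polynomial $p$ of degree at most $\rho$.

**Lemma D.1.** *Let $m=55\rho$, and let $T$ be a linear functional on the forms of degree $m$. Suppose $T$ annihilates all multiples of the $G_k$ and all monomials of weight $1$. If the nodes are not resonant, then $T$ annihilates all monomials of weight $0$.*

The proof uses two standard tools. Using an inexact Eagon–Northcott complex to bound degrees is an idea of Gruson et al. (1983).

- **Eagon–Northcott complex** (Eisenbud, 1995, §A2.6). Let $F\to G$ be a map of free modules with $\operatorname{rank}F\ge\operatorname{rank}G=a$, and let $J$ be its ideal of maximal minors. There is a natural complex with
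$$
E_0=S,\qquad E_i=\textstyle\bigwedge^{a+i-1}F\otimes(\operatorname{Sym}^{i-1}G)^*\otimes(\bigwedge^aG)^*\quad(i\ge1).
$$
It has $H_0(E)=S/J$, and all its homology is supported on the zero set $V(J)$.
- **Local cohomology** (Brodmann and Sharp, 2013). The modules $H^i_Z(S)$ are computed by a Čech complex, satisfy Mayer–Vietoris, and vanish for $i>\dim S$. If $Z$ is defined by the vanishing of some variables, they are spanned by Laurent monomials with negative exponents in exactly those variables.

*Proof.* *Step 1: an ideal annihilated by $T$.* Put $a=2\rho+1$. Let $G$ be the free module with basis $e_0,\dots,e_{a-1}$, and set $e_a=0$. Let $F\to G$ be the matrix $A(y)$ with columns
$$
A_{k,l}=\sum_{i=0}^{\rho+1}c_{k,i}\,y_{k+i}\,e_{l+i},\qquad -N\le k\le N-\rho-1,\quad 0\le l\le\rho.
$$
Let $J$ be its ideal of $a\times a$ minors.

Define a functional on $G$ by $\mathsf L(y^\alpha e_j)=T(y^\alpha)$ if $|\alpha|=m$ and $\operatorname{wt}\alpha=j-a+1$, and zero otherwise. This formula is consistent with $e_a=0$, because $T$ vanishes at weight $1$.

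In $y^\beta A_{k,l}$, the weight condition does not depend on $i$. So $\mathsf L(y^\beta A_{k,l})$ is either zero or $T(y^\beta G_k)=0$. By Cramer's rule, $Je_{a-1}$ lies in the image of $A$. Hence $T$ annihilates the part of $J$ of degree $m$ and weight $0$. It remains to show that $S/J$ vanishes in bidegree $(m,0)$.

*Step 2: the zero set of $J$.* Put $b=N-\rho=10\rho$, and define
$$
Z_+=\{y:y_n=0\text{ for }n<b\},\qquad Z_-=\{y:y_n=0\text{ for }n>-b\},\qquad Z=Z_+\cup Z_-.
$$
We claim that $V(J)\subset Z$. Fix $y\notin Z$, and consider the polynomials
$$
g_k(\zeta)=\sum_{i=0}^{\rho+1}c_{k,i}\,y_{k+i}\,\zeta^i.
$$
Since $y\notin Z_+$, some $g_k$ has a nonzero constant term. Since $y\notin Z_-$, some $g_k$ has degree exactly $\rho+1$; call it $P_1$. Let $g$ be the greatest common divisor of all the $g_k$. Then $g(0)\ne0$.

If $\zeta$ is a root of $g$, the vector $(y_n\zeta^n)_n$ satisfies all the equations $G_k=0$. So $y_n\zeta^n=p(\lambda_n)$ for some $p\ne0$ of degree at most $\rho$. A second root $\zeta'\neq\zeta$ would give the second alternative of (7), with $\kappa=\zeta'/\zeta$. If $\zeta$ were a double root, then $(ny_n\zeta^n)_n$ would also satisfy the equations, giving the first alternative. Thus $\deg g\le1$.

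Choose a linear combination $P_2$ of the $g_k$ with $\gcd(P_1,P_2)=g$. On pairs of polynomials of degree at most $\rho$, the map $(U_1,U_2)\mapsto U_1P_1+U_2P_2$ has a kernel of dimension $\deg g$. By counting dimensions, its image consists of all multiples of $g$ of degree at most $a$.

Since $\deg g\le1$ and $g(0)\ne0$, these multiples together with $\zeta^a$ span all polynomials of degree at most $a$. The columns of $A(y)$ are the coefficient vectors of $\zeta^lg_k$ modulo $\zeta^a$. So $A(y)$ has rank $a$, which proves the claim.

*Step 3: vanishing in bidegree $(m,0)$.* The monomials spanning $H^*_{Z_+}(S)$ have $\alpha_n<0$ for $n<b$ and $\alpha_n\ge0$ for $n\ge b$. They therefore satisfy
$$
\operatorname{wt}\alpha-b\deg y^\alpha=\sum_n(n-b)\alpha_n>0.
$$
Similarly, those for $Z_-$ satisfy $\operatorname{wt}\alpha+b\deg y^\alpha<0$. Those for $Z_+\cap Z_-=\{0\}$ have negative degree. By Mayer–Vietoris,
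$$
H^i_Z(S)_{(D,w)}=0\qquad\text{for all }i\text{ whenever }|w|\le bD. \tag{9}
$$

Give $e_j$ bidegree $(0,-j)$, and give the generator of $F$ indexed by $(k,l)$ bidegree $(1,k-l)$. Then $A$ and its Eagon–Northcott complex $E$ are bihomogeneous.

For $i\ge1$, a generator of $E_i$ has degree $D'=a+i-1$. Its weight $w'$ is a sum of $D'$ numbers of the form $k-l+j$, each of absolute value at most $N+\rho=12\rho$. For $i\le2N+1$ we have $D'\le25\rho$, and so
$$
|w'|\le300\rho^2\le b\,(m-D').
$$
By (9), $H^i_Z(E_i)_{(m,0)}=0$. This also holds for $i=0$, and for $i>2N+1=\dim S$.

Tensor $E$ with the Čech complex of bihomogeneous generators of the ideal of $Z$. By Step 2, the homology of $E$ is supported on $Z$. So one spectral sequence of the double complex shows that its total homology in degree zero is $S/J$. The other shows that this module has a finite filtration by subquotients of the $H^i_Z(E_i)$. Hence $(S/J)_{(m,0)}=0$. ∎

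### D.2 An unbiased loss forces resonance

Suppose an unbiased $M$-shot loss exists and $d\ge40000M$. Set
$$
\rho=4M,\qquad N=44M,\qquad m=220M,\qquad \mu=220.
$$
Then $m=55\rho$ and $2(\mu(2N+1)-m)\le38720M\le d$.

A *$\delta$-window* is a sequence $\lambda_{-N},\dots,\lambda_N\in\mathcal I$ with $f(\lambda_{n+1})-f(\lambda_n)=\delta$. We show that every $\delta$-window with $2\delta<\eta$ is resonant.

Take $T$ from Appendix B with $w_0=1$. It is defined only on feasible patterns. To remove this restriction, use the symmetric polynomial
$$
\Psi(\xi_1,\dots,\xi_m)=\sum_\Pi\ \prod_{B\in\Pi}\ \prod_{i<j,\ i,j\in B}(\xi_i-\xi_j)^2,
$$
where $\Pi$ ranges over the partitions of $\{1,\dots,m\}$ into $\mu$ blocks of size $M$. Polynomials of this form describe clustered quantum Hall states (Cappelli et al., 2001).

The polynomial $\Psi$ has degree at most $2M-2$ in each variable. By the pigeonhole principle, it vanishes if some value occurs more than $\mu$ times. It is positive at $\mu$ copies each of $M$ distinct reals.

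Write $\Psi(\alpha)$ for its value when $\lambda_n$ occurs $\alpha_n$ times. Define $\tilde T(y^\alpha)=T(\alpha)\Psi(\alpha)$ for feasible $\alpha$, and zero otherwise. By (P2), for every $\beta\ge0$ with $|\beta|=m-1$, the function $n\mapsto\tilde T(y^\beta y_n)$ agrees on the entire window with a polynomial in $\lambda_n$ of degree at most $\rho$. So $\tilde T$ annihilates all multiples of the $G_k$.

By (P1), $\tilde T$ vanishes at weight $1$. It is positive at a pattern consisting of $\mu$ copies each of $M$ distinct indices with sum zero. By Lemma D.1, the window is resonant.

### D.3 Resonance determines $f$

**Lemma D.2.** *If every $\delta$-window with sufficiently small $\delta$ is resonant, then $\operatorname{ord}f\le2\rho$.*

*Proof.* Consider rational functions $\omega$ that are real on $\mathbb R$ and have the form $h'$ or $ch'/h$, where $h$ is rational of degree at most $2\rho$ and $c\neq0$. Each has numerator and denominator of degree at most $4\rho$. Call a gap $[\lambda_n,\lambda_{n+1}]$ *good* for $\omega$ if it contains no pole of $\omega$ and $\int_{\lambda_n}^{\lambda_{n+1}}\omega=\delta$.

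*Step 1: each window has an $\omega$ with at most $4\rho$ bad gaps.* Take $p,q$ from (7), and note that $q\ne0$. A bar denotes conjugation of coefficients. There are three cases.

- In the first alternative, $h=q/p$ is real at more than $2\rho$ nodes, so it is real. Take $\omega=\delta h'$. Every gap without a zero of $p$ is good.
- If $|\kappa|\ne1$, take $h=q\bar q/(p\bar p)$ and $\omega=\delta h'/(2h\log|\kappa|)$. Every gap without a zero of $pq$ is good.
- If $\kappa=e^{i\vartheta}$ with $0<|\vartheta|\le\pi$, then $h=q/p$ has modulus one at more than $2\rho$ nodes, so $h\bar h=1$. Take $\omega=\delta h'/(i\vartheta h)$. On a gap without a zero of $p$, the increment of $\arg h$ lies in $\vartheta+2\pi\mathbb Z$. If it differs from $\vartheta$, its size is at least $\pi$. Each zero or pole of $h$ contributes at most $\pi$ to the total variation of $\arg h$ on $\mathbb R$, so this happens on at most $2\rho$ gaps. At most $2\rho$ other gaps contain a zero of $p$.

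*Step 2: gluing.* Two such functions with more than $8\rho$ common good gaps are equal. Indeed, their difference vanishes in the interior of each such gap, and its numerator has degree at most $8\rho$.

Use the grids $f^{-1}(f(\min\mathcal I)+\delta\mathbb Z)$ for small dyadic $\delta$. Consecutive windows share $22\rho-1$ gaps, of which at least $14\rho-1>8\rho$ are good for both functions. So one function $\omega_\delta$ serves all windows of the grid.

A $\delta$-window is the union of two $\delta/2$-windows. So at most $8\rho$ of its gaps are bad for $\omega_{\delta/2}$, and at least $10\rho$ are good for both $\omega_\delta$ and $\omega_{\delta/2}$. Hence $\omega_\delta=\omega$ does not depend on $\delta$.

*Step 3: identification.* Let $\lambda$ be an interior point of $\mathcal I$ at which $f$ is differentiable and $\omega$ has no pole. Because $f$ is bi-Lipschitz, there is a good gap within distance $O(\delta)$ of $\lambda$, and its length is comparable to $\delta$. On this gap, the difference quotient of $f$ equals the mean of $\omega$. Letting $\delta\to0$ gives $f'(\lambda)=\omega(\lambda)$.

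Thus $f'=\omega$ almost everywhere. Since $f'$ is bounded, $\omega$ has no pole in $\mathcal I$. Integrating, either $f-h$ or $e^{f/c}/h$ is constant. ∎

**Completion of the proof of Theorem 4.2.** If $d\ge40000M$, Section D.2 and Lemma D.2 give $\operatorname{ord}f\le8M$. This is the lower bound.

The upper bound $2\operatorname{ord}f$ is Proposition 4.1. For the upper bound $d$, take gradient differences along the $d$ columns of $\sqrt{\Delta t}\,\sigma$. After symmetrization, they give $\hat H=H_u+O(\Delta t^{1/2})$, with equality $\hat H=H_u$ on quadratics. Extend $f$ to a Lipschitz function on $\mathbb R$ and return $(s_u+\operatorname{Tr}f(\hat H))^2$. ∎

## Appendix E. Proof of Theorem 4.3

Put $r=2M$. Let $\lambda_0,\dots,\lambda_N$ be the whole grid $f^{-1}(f(\min\mathcal I)+\frac\delta2\mathbb Z)$. For all small $\delta$ we have $N\ge2r$, and no polynomial of degree at most $r$ agrees with $f$ on this grid. Otherwise the interpolants would be bounded along a sequence $\delta\to0$, and a subsequence would converge to $f$. Fix such a $\delta$. All constants below depend only on $f,M,\delta$.

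Work with Laurent polynomials in $y_1,\dots,y_N$, and set $y_0=1$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. The *size* of a Laurent polynomial is the largest $\sum_{n=1}^N|\alpha_n|$ among its monomials.

Put $L=\lfloor d/(2N+2)\rfloor$. To a monomial $y^\alpha$ of size at most $L$, assign the pattern $(L+\alpha_n)_{n=0}^N$, where $\alpha_0=-\sum_{n\ge1}\alpha_n$. It is feasible for $\mu=2L$ and $m=L(N+1)$. Choose $s$ so that its residual is $-\delta\sum_nn\alpha_n$.

Appendix B then defines a functional $T$ on Laurent polynomials of size at most $L$, with three properties:

- $|T(P)|\le\|P\|\sup_H|\Phi(s,H)|$.
- $T$ annihilates monomials of weight zero.
- $T(y^\beta G_j)=0$ when $y^\beta$ has size at most $L-1$. Here the $G_j$ are the forms (8) on this grid, with $r$ in place of $\rho$.

The monomial $y_1^{-1}$ has residual $\delta$, and $T(y_1^{-1})$ is an average of $\Phi$ over matrices with that residual. So it suffices to bound $|T(y_1^{-1})|$.

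Write $\equiv$ for congruence modulo the ideal generated by the $G_j$, and put $z_i=y_i-1$ for $1\le i\le r$. By Lagrange interpolation, $y_n\equiv1+p_z(\lambda_n)$. Here $p_z$ is the polynomial of degree at most $r$ with values $0,z_1,\dots,z_r$ at $\lambda_0,\dots,\lambda_r$.

*Step 1: powers of $z_i$ are small.* Consider the quotient of the convolution algebra $\ell^1(\mathbb Z^N)$ by the closure of this ideal. Its characters are the points $y_n=p(\lambda_n)$ with $\deg p\le r$, $y_0=1$ and $|y_n|=1$ for all $n$. Since $N+1>2r$, such a $p$ satisfies $p\bar p=1$, and so $p=1$.

Hence every $z_i$ has spectral radius zero. For each $\varepsilon\in(0,1)$, the spectral radius formula gives an integer $k_0$ and Laurent polynomials $E_i\equiv z_i^{k_0}$ with $\|E_i\|\le\varepsilon^{k_0}$.

*Step 2: approximation by weight-zero monomials.* Put $b_n=y_ny_1^{-n}-1$, which has weight zero. Substituting $y_n=1+p_z(\lambda_n)$ makes $b=(b_n)_n$ a holomorphic function of $z$ near $0$, with $b(0)=0$. Its differential at $0$ is
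$$
z\mapsto\big(p_z(\lambda_n)-n\,p_z(\lambda_1)\big)_n.
$$
This map is injective. A nonzero vector in its kernel would have $p_z(\lambda_1)\ne0$, and would give a polynomial of degree at most $r$ interpolating $f$ on the grid. So $b$ has a holomorphic local left inverse. Near $z=0$ we can therefore write $y_1^{-1}=P(b)$ for a convergent power series $P$.

Let $P_k$ consist of the terms of $P$ of degree less than $k$, and put $\Delta_k=y_1^{-1}-P_k(b)$. This Laurent polynomial has size $O(k)$ and norm $e^{O(k)}$. As a function of $z$, it vanishes to order at least $k$ at $0$. Clearing denominators and substituting for the $y_n$ gives
$$
\Delta_k\equiv y^{-\beta}\sum_{k\le|\iota|\le Ck}h_\iota z^\iota,\qquad\sum_\iota|h_\iota|\le C^k,
$$
where $y^\beta$ has size $O(k)$, and $C\ge1$ does not depend on $k$ or $\varepsilon$.

*Step 3: conclusion.* Take $\varepsilon=1/(2C)$ in Step 1. In each $z^\iota$, replace as many factors $z_i^{k_0}$ as possible by $E_i$. This yields $\Delta_k\equiv\Delta'_k$, where
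$$
\|\Delta_k'\|\le C^k(2/\varepsilon)^{rk_0}\varepsilon^k=C'2^{-k}.
$$
Every substitution replaces factors using one of finitely many fixed congruences, in products of $O(k)$ factors. So $\Delta_k-\Delta'_k$ is a linear combination of terms $y^{\beta'}G_j$ of size $O(k)$.

Take $k=\lfloor c'L\rfloor$ with $c'>0$ small enough that all sizes are at most $L-1$. Since $P_k(b)$ has weight zero,
$$
|T(y_1^{-1})|=|T(\Delta_k)|=|T(\Delta_k')|\le C'2^{-k}\sup_H|\Phi(s,H)|.
$$
As $k$ grows linearly with $d$, the right side is at most $e^{-cd}\sup_H|\Phi(s,H)|$ for all large $d$. ∎
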